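\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\lw}{\mathrm{LW}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}
\title{A Short Proof of a Tight Liquid Welfare Bound for Auctions with Linear Externalities on Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Bound for Auctions with Externalities on Budgets}
\institute{}
\maketitle

\begin{abstract}
This paper considers the sale of one divisible item to at least two bidders with private linear valuations, where each bidder's budget is a publicly known positive multiple of the amount that the others receive. Zheng, Cheng, Xu and Deng proved that a truthful and individually rational mechanism can obtain $1/3$ of the optimal liquid welfare in this model, and that no ratio above $1/2$ is possible.

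We give a short, self-contained proof of their approximation theorem, with the ratio improved to the optimal value $1/2$. The mechanism is a uniform-price auction in which a bidder with budget impact factor $\alpha$ is assigned the demand $\alpha/(q+2\alpha)$ at price $q$. One comparison of clearing prices gives both monotonicity and budget feasibility, and one inequality, summed over the bidders, gives the welfare bound.
\end{abstract}

\section{Introduction}

A budget is usually modelled as a number fixed before the auction begins. Yet what a bidder is prepared to spend may depend on how much her rivals acquire. Zheng, Cheng, Xu and Deng~\cite{ZCXD} call this dependence an \emph{externality on budgets}. In their model a divisible item is split into shares $x_1,\dots,x_n$, and bidder $i$ can pay at most $\alpha_i\sum_{j\ne i}x_j$. Enlarging her share at the expense of the others raises her value and lowers her budget. Liquid welfare counts the smaller of these two quantities, so an auction can lose welfare by giving a bidder either too little or too much.

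The main theorem of~\cite{ZCXD}, Theorem~2 there, states that some truthful and individually rational mechanism achieves a $1/3$-approximation of liquid welfare. That mechanism caps every share at $1/2$, adds a dummy bidder, and chooses between two allocation formulas according to a division point in the sorted list of bids. Its monotonicity proof follows the division point through several cases as a bid rises. Its welfare proof treats the two formulas separately, and within each it separates capped from uncapped bidders. Our aim is to prove the theorem without this case analysis.

\subsection{Our Contributions}

We work in exactly the model of~\cite{ZCXD}: one divisible item, $n\ge2$ bidders, private linear valuations and public factors $\alpha_i>0$. We replace the capped demand by a single fraction, and we analyse the allocation only through the fact that it clears the market.

\begin{itemize}
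\item \emph{Incentives.} A bidder who switches to any bid above the current clearing price receives at least her current share (Lemma~\ref{lem:mono}). This one fact yields monotonicity and also bounds her payment (Lemma~\ref{lem:budget}).
\item \emph{Welfare.} One inequality, valid for every bidder, compares the outcome with an arbitrary allocation (Lemma~\ref{lem:approx}).
\item \emph{The optimal ratio.} The resulting guarantee is $1/2$ (Theorem~\ref{thm:main}). It implies the $1/3$ guarantee of~\cite{ZCXD} and matches their upper bound, closing the gap that they left open.
\end{itemize}

\subsection{Related Work}

\paragraph{Mechanism Design with Budget Constraints.}
Dobzinski, Lavi and Nisan~\cite{DLN} studied truthful Pareto-efficient auctions with fixed budgets. Goel, Mirrokni and Paes Leme~\cite{GMP} let a bidder's spending limit depend on her own allocation. Our mechanism follows the Uniform Price Auction of Dobzinski and Paes Leme~\cite[Section~4]{DPL}, designed for fixed public budgets. The scheme of allocating at a market-clearing price and then charging Myerson's payments~\cite{Myerson} is theirs.

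\paragraph{Efficiency Metrics in Auctions with Budget Constraints.}
Liquid welfare was proposed as an objective in~\cite{DPL}, together with a $1/2$-approximation for a divisible item and fixed public budgets. Lu and Xiao~\cite{LX} raised that ratio to $2/(1+\sqrt5)$. Summing one inequality per bidder so that the price terms drop out is a standard technique, familiar from the first welfare theorem and from smoothness arguments such as those of Syrgkanis and Tardos~\cite{ST}. A recent preprint of Kroll, Sch\"afer and Tsikiridis~\cite{KST} also concerns tight liquid welfare guarantees. We have not had access to its full text and make no comparison with it.

\paragraph{Auctions with Externalities.}
Externalities on bidders' utilities are a classical subject; see Jehiel, Moldovanu and Stacchetti~\cite{JMS}. For externalities on budgets the closest work is~\cite{ZCXD}, and we know of no other proof of its main theorem. From that paper we take the model, the use of a uniform price in this model, the insight that no bidder should receive more than half of the item, and the upper bound. What we add is the demand function and the short analysis.

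\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:mech} contains the mechanism and the complete proof, followed by a short version of the known upper bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

One divisible item is sold to $n\ge2$ bidders. Bidder $i$ has a private \emph{valuation} $v_i\ge0$ per unit and a public \emph{budget impact factor} $\alpha_i>0$. An \emph{allocation} is a non-negative vector $\vx$ with $\sum_i x_i\le1$. It gives bidder $i$ the \emph{budget}
\[
B_i(\vx_{-i})=\alpha_i\sum_{j\ne i}x_j\le\alpha_i(1-x_i),
\]
with equality when the whole item is allocated.

A mechanism maps each profile $\vb$ of non-negative bids to an allocation $\vx(\vb)$ and payments $p_i(\vb)$. The utility $u_i(\vb;v_i)$ equals $v_ix_i(\vb)-p_i(\vb)$ if $p_i(\vb)\le B_i(\vx_{-i}(\vb))$, and $-\infty$ otherwise.

\begin{definition}[Truthfulness and Individual Rationality]
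A mechanism is \emph{truthful} if $u_i(v_i,\vb_{-i};v_i)\ge u_i(b_i,\vb_{-i};v_i)$ for all $i$, $v_i$ and $\vb$. It is \emph{individually rational} if the left-hand side is always non-negative.
\end{definition}

\begin{definition}[Liquid Welfare]
The \emph{liquid welfare} of an allocation $\vx$ is
\[
\lw(\vx)=\sum_i\min\{v_ix_i,\,B_i(\vx_{-i})\}.
\]
A truthful mechanism is a \emph{$\rho$-approximation} if, in every instance, $\lw(\vx(\vv))\ge\rho\cdot\lw(\vy)$ for every allocation $\vy$.
\end{definition}

\section{A $1/2$-Approximation Truthful Mechanism}\label{sec:mech}

We prove the following strengthening of~\cite[Theorem~2]{ZCXD}. The proof relies on no outside result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prelim}, for every $n\ge2$ and all public factors $\alpha_1,\dots,\alpha_n>0$, there is a deterministic, truthful and individually rational mechanism that is a $1/2$-approximation for liquid welfare.
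\end{theorem}

\subsection{Mechanism Design}

Define the \emph{demand} of bidder $i$ at price $t\ge0$ by
\[
d_i(t)=\frac{\alpha_i}{t+2\alpha_i}.
\]
This function is continuous and decreasing, and $d_i(0)=1/2$.

\begin{mechanism}[Uniform Price Auction with Reduced Demand]\label{mech}
Given bids $\vb$, let $D(t)=\sum_{i:\,b_i\ge t}d_i(t)$ and set the \emph{uniform price}
\[
q=\max\{t\ge0 : D(t)\ge1\}.
\]
Serve the bidders from the highest bid to the lowest, breaking ties by index. Bidder $i$ receives $d_i(q)$ or all that remains of the item, whichever is smaller. She is charged Myerson's payment
\[
p_i(\vb)=b_i\,x_i(\vb)-\int_0^{b_i}x_i(z,\vb_{-i})\,dz .
\]
\end{mechanism}

The integral exists because its integrand is monotone, by Lemma~\ref{lem:mono} below.

\begin{lemma}[Market Clearing]\label{lem:clear}
The price $q$ is well defined, and $\sum_i x_i=1$. Moreover, $x_i=d_i(q)$ if $b_i>q$, and $x_i=0$ if $b_i<q$.
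\end{lemma}

\begin{proof}
The function $D$ is left-continuous, vanishes above the highest bid, and has $D(0)=n/2\ge1$. Hence the maximum is attained. Since $D(t)<1$ for $t>q$, letting $t\downarrow q$ gives the first of the inequalities
\[
\sum_{i:\,b_i>q}d_i(q)\;\le\;1\;\le\sum_{i:\,b_i\ge q}d_i(q),
\]
and the second is $D(q)\ge1$. So the item suffices for all bidders above $q$ and runs out before any bidder below $q$ is served. \qed
\end{proof}

In particular, bidder $i$ has budget $\alpha_i(1-x_i)$. We will also use the bound $x_i\le d_i(q)$ in the equivalent form
\begin{equation}\label{eq:slack}
qx_i\le\alpha_i(1-2x_i).
\end{equation}

\paragraph{The Role of the Reduced Demand.}
This remark is not needed for the proof. The mechanism of~\cite{ZCXD} uses the larger demand $\min\{\alpha_i/(q+\alpha_i),1/2\}$, and its ratio is no better than $1/3$. To see this, take $M\ge2$, valuations $(M,M,1)$ and factors $(1,1,M)$. That mechanism allocates $(\frac12,\frac12,0)$, with liquid welfare $1$, whereas $(\frac1M,\frac1M,1-\frac2M)$ has liquid welfare $3-\frac4M$. Mechanism~\ref{mech} sets $q=1$ and allocates $(\frac13,\frac13,\frac13)$. The first two bidders receive less and so keep larger budgets, and the liquid welfare is $5/3$.

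\subsection{Theoretical Guarantees of the Mechanism}

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $q$ and $\vx$ be the price and allocation at $\vb$. Then $x_i(z,\vb_{-i})\ge x_i$ for every bidder $i$ and every $z>q$. Consequently, each bidder's share is non-decreasing in her bid.
\end{lemma}

\begin{proof}
Let $q'$ and $\vx'$ be the price and allocation at $(z,\vb_{-i})$, and apply Lemma~\ref{lem:clear} to both profiles.

If $q'\le q$, then $z>q'$, so $x_i'=d_i(q')\ge d_i(q)\ge x_i$.

If $q'>q$, then no other bidder gains. Indeed, if $j\ne i$ and $x_j'>0$, then $b_j\ge q'>q$, so $x_j=d_j(q)\ge d_j(q')\ge x_j'$. Both allocations sum to $1$, so again $x_i'\ge x_i$.

For the last assertion, let $z>b_i$. Either $x_i=0$ and there is nothing to prove, or $z>b_i\ge q$ and the first assertion applies. \qed
\end{proof}

\begin{lemma}[Budget Feasibility]\label{lem:budget}
At every bid profile, $0\le p_i\le B_i(\vx_{-i})$ for all $i$.
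\end{lemma}

\begin{proof}
Monotonicity gives $0\le p_i\le b_ix_i$, so we may assume $x_i>0$. Then $b_i\ge q$, and Lemma~\ref{lem:mono} shows that the integrand in the payment is at least $x_i$ on $(q,b_i]$. With~\eqref{eq:slack} we obtain
\[
p_i\le b_ix_i-(b_i-q)x_i=qx_i\le\alpha_i(1-x_i),
\]
which is her budget. \qed
\end{proof}

\begin{lemma}[$1/2$-Approximation]\label{lem:approx}
Let $\vx$ be the allocation at $\vb=\vv$. Then $\lw(\vy)\le2\,\lw(\vx)$ for every allocation $\vy$.
\end{lemma}

\begin{proof}
Let $q$ be the price at $\vv$. Put $w_i=\min\{v_iy_i,\alpha_i(1-y_i)\}$, so that $\lw(\vy)\le\sum_i w_i$. We claim that every bidder satisfies
\begin{equation}\label{eq:key}
w_i-qy_i+qx_i\;\le\;2\min\{v_ix_i,\ \alpha_i(1-x_i)\}.
\end{equation}
Summing~\eqref{eq:key} over $i$ proves the lemma, because $\sum_i y_i\le1=\sum_i x_i$.

If $w_i\le qy_i$, the left-hand side of~\eqref{eq:key} is at most $qx_i$. This is at most $v_ix_i$, since $x_i=0$ when $v_i<q$, and at most $\alpha_i(1-x_i)$ by~\eqref{eq:slack}.

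If $w_i>qy_i$, then $v_i>q$ and $\alpha_i(1-y_i)>qy_i$. The former gives $x_i=d_i(q)$, and the latter then gives $y_i<\alpha_i/(q+\alpha_i)\le2d_i(q)=2x_i$. Therefore
\[
w_i-qy_i+qx_i\le(v_i-q)y_i+qx_i\le2(v_i-q)x_i+qx_i\le2v_ix_i .
\]
Also, by $w_i\le\alpha_i$ and~\eqref{eq:slack},
\[
w_i-qy_i+qx_i\le\alpha_i+\alpha_i(1-2x_i)=2\alpha_i(1-x_i).
\]
This proves~\eqref{eq:key}. \qed
\end{proof}

It remains to carry out Myerson's standard calculation~\cite{Myerson}.

\begin{proof}[of Theorem~\ref{thm:main}]
Fix $i$, $v_i$ and $\vb_{-i}$, and write $g(z)=x_i(z,\vb_{-i})$. By Lemma~\ref{lem:budget} no bid leads to a violated budget, so bidding $b$ yields utility $U(b)=(v_i-b)g(b)+\int_0^b g(z)\,dz$. The function $g$ is non-negative and, by Lemma~\ref{lem:mono}, non-decreasing. Hence, for $b$ on either side of $v_i$,
\[
U(v_i)=\int_0^{v_i}g(z)\,dz\ge0,
\qquad
U(v_i)-U(b)=\int_b^{v_i}\bigl(g(z)-g(b)\bigr)\,dz\ge0 .
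\]
Thus Mechanism~\ref{mech} is individually rational and truthful, and Lemma~\ref{lem:approx} gives the ratio. \qed
\end{proof}

\subsection{Upper Bound on the Approximation Ratio}

The matching upper bound is due to Zheng et al.~\cite[Lemma~5]{ZCXD} and plays no part in the proof of Theorem~\ref{thm:main}. For completeness we give their argument on a simpler pair of instances.

\begin{lemma}[Upper Bound~\cite{ZCXD}]
For every $n\ge2$, a deterministic, truthful and individually rational $\rho$-approximation has $\rho\le1/2$.
\end{lemma}

\begin{proof}
Let all factors be $1$, let $v_j=0$ for $j\ne1$, and let $g(v)$ be the share of bidder~1 when her valuation is $v$. Individual rationality forces every outcome to respect the budgets. Adding the incentive constraints between two valuations therefore shows that $g$ is non-decreasing.

Giving $1/(1+v)$ to bidder~1 and the rest to bidder~2 yields liquid welfare $v/(1+v)$. Hence $\min\{vg(v),1-g(v)\}\ge\rho v/(1+v)$. Taking $v=\varepsilon$ and $v=1/\varepsilon$, with $0<\varepsilon<1$, gives
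\[
\frac{\rho}{1+\varepsilon}\le g(\varepsilon)\le g(1/\varepsilon)\le1-\frac{\rho}{1+\varepsilon}.
\]
So $2\rho\le1+\varepsilon$, and we let $\varepsilon\to0$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

For one divisible item, linear valuations and public, homogeneous, linear externalities on budgets, the best liquid welfare ratio of a deterministic, truthful and individually rational mechanism is exactly $1/2$. It is attained by clearing the market with the demands $\alpha_i/(q+2\alpha_i)$. The proof uses homogeneity to write a bidder's budget as a function of her own share once the whole item is sold. It therefore does not cover the heterogeneous externalities proposed for further study in~\cite{ZCXD}.

\end{document}
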